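\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Treed}{\mathbb{T}_d}
\newcommand{\SSM}{\mathsf{SSM}}
\newcommand{\WSM}{\mathsf{WSM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\key}{\mathrm{key}}
\DeclareMathOperator{\artanh}{artanh}

\title{Phase Diagrams for Strong Spatial Mixing on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak spatial mixing (WSM) asks whether distant spins lose their influence on the root of a tree. Strong spatial mixing (SSM) asks the same after an arbitrary set of other spins has been fixed. We study the gap between the two on the $(d+1)$-regular tree, for finite spin systems with positive integer interactions and an external field $\lambda$. For $d\ge3$ we determine exactly which sets of $\lambda$ can be the region of SSM with exponential decay. They are the effectively open sets, that is, the unions of computable lists of rational open intervals. Every such set occurs for a specially constructed system that has WSM for all $\lambda$, at as fast an exponential rate as we like. We can also prescribe a second, disjoint, effectively open set on which the influence does not decay at all; for the remaining $\lambda$ it decays polynomially. Hence, for $d\geq3$, SSM is undecidable even when WSM is known to hold, whether or not an exponential rate is required, and its threshold can be an uncomputable number. On the positive side, for all $d\ge2$ and all systems with positive interactions, SSM holds with exponential decay if and only if the Jacobian of belief propagation contracts after finitely many levels.
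\end{abstract}

\section{Introduction}

Take a spin system on a deep tree and compare two ways of fixing the spins at the leaves. Can the root tell them apart? If the difference it sees vanishes as the depth grows, the system has \emph{weak spatial mixing} ($\WSM$).

Next, fix the spins of some internal vertices too, in the same way for both boundary conditions. If the difference still vanishes, however these \emph{agreements} are chosen, the system has \emph{strong spatial mixing} ($\SSM$). How much can the agreements change the answer? That is the subject of this paper.

The question matters because $\WSM$ describes the phase transition, while $\SSM$ is what many algorithms need. Weitz~\cite{Weitz} showed that the two have the same threshold for the hard-core model, and deduced a deterministic approximation scheme for its partition function. The same programme has been carried out for antiferromagnetic two-spin systems~\cite{SST,LLY}. With more spins, the passage from trees to general graphs meets obstacles~\cite{Sly,LMP}. Even so, $\SSM$ on trees remains a route to sampling algorithms on graphs of large girth~\cite{CLMM}.

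The main multi-spin test case has been $q$-colorings of the $(d+1)$-regular tree $\Treed$. Jonasson~\cite{Jonasson} proved $\WSM$ for $q\ge d+2$. Ge and \v{S}tefankovi\v{c}~\cite{GS} proved $\SSM$ for $q$ above about $1.763d$. Efthymiou, Galanis, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EGHSV} lowered this to $1.59d+O(1)$ by bounding the Jacobian of the belief propagation (BP) recursion. They also recorded the intuition that agreements should only help. Chen, Liu, Mani and Moitra~\cite{CLMM} then reached $q\ge d+4$, and $q\ge d+2$ has been announced by D'Ambrosio (see the discussion in~\cite{Distributed}). For the antiferromagnetic Potts model, the $\WSM$ threshold is now known~\cite{WXY}, and $\SSM$ has been proved close to it in a wide range of parameters~\cite{BBR}.

In these examples the two thresholds are equal or nearly so, and $\SSM$ is typically proved by showing that BP contracts. Agreements do not always help: in the ferromagnetic Ising model they can cancel an external field (see~\cite{Weitz,Sly}). That effect, however, is easy to describe. Two general questions remain. Can exponential $\SSM$ on a tree always be proved by contraction of BP? And once $\WSM$ is settled, how complicated can the $\SSM$ region be?

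We answer the first question positively for every system with positive interactions (Theorem~\ref{thm:jacobian}). It follows that the parameters with exponential $\SSM$ can be listed by an algorithm, as a union of open intervals. Our main result says that there is no other restriction, even when $\WSM$ holds everywhere.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $d\ge3$. A set $U\subseteq(0,\infty)$ is the set of external fields at which some spin system with positive integer interactions has exponential $\SSM$ on $\Treed$ if and only if $U$ is effectively open. The system can be chosen to have exponential $\WSM$ at every field, and to have no decay at all under agreements exactly on a prescribed effectively open set disjoint from $U$.
\end{theorem}

Thus the possible thresholds for exponential $\SSM$ are exactly the positive limits of computable increasing sequences of rationals. Moreover, no algorithm decides $\SSM$ on the tree, even for systems known to have $\WSM$. The systems we construct have many spins and are not antiferromagnetic, so the theorem does not bear on colorings themselves. It shows that any passage from $\WSM$ to $\SSM$ must use special features of the model. Our construction does not cover $d=2$.

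Uncomputable phase diagrams are known for quantum systems on the square lattice~\cite{BCW}. The model for a characterization in terms of computability is the theorem of Hochman and Meyerovitch~\cite{HM} on entropies of multidimensional shifts. Both rely on the two-dimensional geometry. Closer to our setting is the theorem of Blondel and Tsitsiklis~\cite{BT} that one cannot decide whether the joint spectral radius of a set of matrices is at most one. As there, we push a marginally stable system to one side by an amount that depends on a computation. Here the computation has to be carried out exactly by the BP recursion of a single symmetric interaction, with its program supplied by the agreements.

Section~\ref{sec:definitions} contains the definitions and the formal statement. Section~\ref{sec:approach} describes the construction and states three lemmas, and the remaining sections give the proofs.

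\section{Definitions}\label{sec:definitions}

A \emph{spin system} consists of a finite set $S$, a symmetric $S\times S$ matrix $A$ with positive entries, and positive weights $\pi(s)$. Its Gibbs distribution on a finite graph $G$ is
\[
\mu_G(\sigma)\propto\prod_{v}\pi(\sigma_v)\prod_{uv\in E(G)}A(\sigma_u,\sigma_v).
\]
A \emph{family} is a fixed matrix $A$ of positive integers together with weights $\pi(s)=\lambda^{e(s)}$. Here the $e(s)\ge0$ are fixed integers and $\lambda>0$ is the \emph{external field}. We use the definition of spatial mixing from~\cite{EGHSV}.

\begin{definition}
For $\ell\ge1$, let $\zeta_S(\ell)$ be the supremum of
\[
\big|\mu_T(\sigma_v=s\mid\sigma_\Lambda=\eta)-\mu_T(\sigma_v=s\mid\sigma_\Lambda=\eta')\big|
\]
over all finite subtrees $T$ of $\Treed$, vertices $v$, spins $s$, vertex sets $\Lambda$, and assignments $\eta,\eta':\Lambda\to S$ that disagree only at distance at least $\ell$ from $v$. Define $\zeta_W(\ell)$ in the same way, but with all of $\Lambda$ at distance at least $\ell$ from $v$. The system has $\SSM$ if $\zeta_S(\ell)\to0$, and \emph{exponential} $\SSM$ if the convergence is exponentially fast. The same terms are used for $\WSM$, with $\zeta_W$ in place of $\zeta_S$.
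\end{definition}

A set of reals is \emph{effectively open} if it is the union of a computably enumerable collection of open intervals with rational endpoints.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $d\ge2$. For every family, the set of $\lambda$ with exponential $\SSM$ on $\Treed$ is effectively open.

\textup{(b)} Let $d\ge3$ and $\varepsilon>0$, and let $U,U'\subseteq(0,\infty)$ be disjoint effectively open sets. There is a family with the following properties, in which the positive constants $c,C$ may depend on $\lambda$.
\begin{enumerate}
\item For every $\lambda>0$, we have $\zeta_W(\ell)\le C\varepsilon^\ell$.
\item For $\lambda\in U$, exponential $\SSM$ holds.
\item For $\lambda\in U'$, we have $\zeta_S(\ell)\ge c$ for all $\ell$.
\item For all other $\lambda$, we have $c/\ell\le\zeta_S(\ell)\le C/\sqrt\ell$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
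Let $d\ge3$.
\begin{enumerate}
\item There is a family with exponential $\WSM$ for all $\lambda$ for which no algorithm decides, given an integer $\lambda\geq1$, whether exponential $\SSM$ holds. The same is true for $\SSM$ without a rate.
\item Let $0<\lambda_c<\infty$. Some family has exponential $\SSM$ exactly for $\lambda<\lambda_c$ if and only if $\lambda_c$ is the limit of a computable increasing sequence of rationals. In particular, $\lambda_c$ can be uncomputable.
\end{enumerate}
\end{corollary}

\section{Proof Approach}\label{sec:approach}

Call a vertex \emph{pinned} if its spin is fixed and \emph{free} otherwise. In a rooted tree, let $p_v$ be the marginal of $v$ in its own subtree. This is a point mass if $v$ is pinned. If $v$ is free, it is given by the BP recursion
\begin{equation}\label{eq:bp}
p_v(s)\propto\pi(s)\prod_{i}\sum_{t\in S}A(s,t)\,p_{v_i}(t),
\end{equation}
where the $v_i$ are the children of $v$.

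A \emph{frame} of height $h$ is a rooted tree of depth at most $h$ with a free root, with at most $d$ children per vertex, and with some leaves pinned. Its free vertices at depth $h$ are called \emph{open}. By~\eqref{eq:bp}, a frame defines a map from the vectors $\log p_u$ at the open vertices to the vector $\log p$ at the root. We take these vectors modulo constants and measure them by their oscillation (maximum minus minimum). On the input side we take the maximum over open vertices. Let $J_h$ be the supremum of the operator norm of the Jacobian of this map, over all frames of height $h$ and all inputs. The chain rule gives $J_{h+h'}\le J_hJ_{h'}$, so
\[
\rho:=\lim_{h\to\infty}J_h^{1/h}=\inf_{h\ge1}J_h^{1/h}
\]
exists.

\begin{theorem}\label{thm:jacobian}
For every spin system and every $d\ge2$ the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\lim_{\ell\to\infty}\zeta_S(\ell)^{1/\ell}=\min\{\rho,1\}$. Hence exponential $\SSM$ holds if and only if $J_h<1$ for some $h$.
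\item[\textup{(b)}] If $\rho>1$, then $\zeta_S$ is bounded away from zero.
\item[\textup{(c)}] If $J_h$ is bounded away from $0$ and $\infty$, then $\zeta_S(\ell)\ge c/\ell$ for some $c>0$.
\end{enumerate}
\end{theorem}

Part (a) of Theorem~\ref{thm:main} follows quickly from this. For part (b) we build a system with special spins called \emph{keys}. A free vertex is almost inert unless one of its children is pinned to a key. In that case it behaves as an Ising spin, whose coupling is tuned to be exactly critical for $d-1$ free children. So the agreements can create a critical system only by placing exactly one key below each vertex of a $(d-1)$-ary subtree.

Each key also writes numbers into some weakly coupled \emph{registers}. The Ising coupling is lowered by a penalty unless the registers follow a prescribed computation, and it is raised by a bonus if that computation finds a certain witness. Thus $\lambda\in U$ will mean that the penalty cannot be avoided, and $\lambda\in U'$ that the bonus can be collected.

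\subsection{The three main lemmas}\label{sec:lemmas}

From now on $d\ge3$ and $\theta=1/(d-1)$. We use the parameter $\tau=\lambda/(1+\lambda)$, and regard $U$ and $U'$ as effectively open subsets of $(0,1)$. We let $Q$ be a large integer. The notation $o(1)$ refers to $Q\to\infty$ and is uniform in $\tau$ and in all other variables, and $o(X)$ means $o(1)\cdot X$.

\paragraph{Registers.}
Let $\mathcal T$ be the set of $d+2$ equally spaced points from $-1$ to $1$, and let $\beta$ be the mean of $t^2$ over $\mathcal T$. A register is a spin $t\in\mathcal T$ with interaction $1+tt'/Q$. If the children have means $m_1,\dots,m_d$, then the parent has mean
\begin{equation}\label{eq:Phi}
\Phi(m_1,\dots,m_d)=\frac{\sum_{t\in\mathcal T}t\prod_i(1+tm_i/Q)}{\sum_{t\in\mathcal T}\prod_i(1+tm_i/Q)}.
\end{equation}
On $[-1,1]^d$ every partial derivative of $\Phi$ is $(\beta+o(1))/Q$. Also $\Phi(m,0,\dots,0)=\beta m/Q$ exactly. We apply $\Phi$ to vectors coordinate by coordinate.

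Let $\mathcal K\subset[-1,1]^n$ be a finite set and let $\Psi(m,\tau)$ be a polynomial. A \emph{run} labels each vertex $v$ of the infinite $(d-1)$-ary tree with $\kappa_v\in\mathcal K$ and $m_v\in[-1,1]^n$ so that
\[
m_v=\Phi(\kappa_v,m_{v_1},\dots,m_{v_{d-1}})\qquad\text{and}\qquad\Psi(m_v,\tau)=0 .
\]
Our first lemma supplies the penalty $\Psi$ and the bonus $B$. Its last part says that cheating to collect the bonus does not pay. We usually omit $\tau$ from $\Psi$.

\begin{lemma}\label{lem:program}
There are integers $n,k$, independent of $Q$, with the following property. For all large $Q$ there are a finite set $\mathcal K\subset[-1,1]^n$ of rational points and nonnegative rational polynomials $\Psi(m,\tau)$ and $B(m)$ of degree at most $k$ such that:
\begin{enumerate}
\item[\textup{(a)}] If $\tau\in U$, there is no run. If $\tau\notin U$, there is a run on which $B$ vanishes.
\item[\textup{(b)}] If $\tau\in U'$, there are a run and constants $h_0,b_0>0$ such that every vertex has a proper descendant with $B\ge b_0$ within $h_0$ levels.
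\item[\textup{(c)}] If $\tau\notin U'$, there is a function $\varphi\ge0$ on $[-1,1]^n$, bounded and Lipschitz uniformly in $\tau$, such that for all $\kappa\in\mathcal K$ and $m_1,\dots,m_{d-1}\in[-1,1]^n$,
\begin{equation}\label{eq:credit}
\sum_i\big(\varphi(m_i)+2B(m_i)\big)\le\varphi\big(\Phi(\kappa,m_1,\dots,m_{d-1})\big)+\frac18\sum_i\Psi(m_i).
\end{equation}
\end{enumerate}
\end{lemma}

\paragraph{The spin system.}
We describe spins as vectors $\xi$ in a space $V$, and take $A(\xi,\xi')=\ip{\xi}{\xi'}$ for a symmetric bilinear form on $V$. A linear functional $z$ will equal $1$ on every spin. The \emph{message} of a vertex is $x_v=\sum_\xi p_v(\xi)\,\xi$. In these terms~\eqref{eq:bp} reads
\begin{equation}\label{eq:vector}
x_v\propto\sum_\xi\pi(\xi)\prod_i\ip{x_{v_i}}{\xi}\;\xi,\qquad z(x_v)=1 .
\end{equation}
We take $V=V_0\otimes V_1$ and build the system in four steps.

\emph{Step 1: the base.} Let $V_0=\R^4$, with coordinates $(z,u,a,u')$ and form
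\[
z\tilde z+\theta_Q\,a\tilde a+(u\tilde u'+u'\tilde u)/Q,\qquad\text{where}\quad \theta_Q=\frac{\theta}{u_*}\Big(1+\frac1{2Q^2}\Big),\quad u_*=1-\frac1Q .
\]
There are two \emph{active} base spins $(1,1,\pm1,0)$, and $d+2$ \emph{inert} base spins $(1,0,0,j/(d+1))$ with $0\le j\le d+1$. Put $e_\key=(1,0,0,Q^3)$ and $e_a=(0,0,1,0)$.

Let $p_0$ be the distribution that gives mass $u_*/2$ to each active spin and spreads the remaining mass $1/Q$ evenly over the inert ones. Its mean is $y=(1,u_*,0,1/(2Q))$. Give the base spin $\xi$ the weight
\[
\pi_0(\xi)=\frac{p_0(\xi)}{\ip{e_\key}{\xi}\,\ip{y}{\xi}^{d-1}} .
\]
These choices give
\begin{equation}\label{eq:critical}
\sum_\xi\pi_0(\xi)\ip{e_\key}{\xi}\ip{y}{\xi}^{d-1}\xi=y,\qquad
\sum_\xi\pi_0(\xi)\ip{e_\key}{\xi}\ip{y}{\xi}^{d-2}\ip{e_a}{\xi}\,\xi=\theta e_a .
\end{equation}
So with one key child and $d-1$ free children, $y$ is a fixed point and the direction $e_a$ is exactly critical.

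\emph{Step 2: the registers.} We use the $n$ registers of Lemma~\ref{lem:program}, each with the uniform prior, and a register numbered $0$ with prior $(1+\tau t/2)/(d+2)$. We take $kd$ independent copies of each. Thus $V_1=(\R^2)^{\otimes(n+1)kd}$, with the form $z\tilde z+m\tilde m/Q$ on each factor. A joint value $\mathbf t$ of all the copies is represented by $\bigotimes_j(1,t_j)$, and its prior probability is denoted $\nu(\mathbf t)$. For $(m_0,m)\in\R\times\R^n$, let $w(m_0,m)$ be the tensor product in which every copy of register $j$ contributes the factor $(1,m_j)$. On $V_1$ and on $V$, the functional $z$ is the product of the first coordinates.

Register $0$ records $\tau$. Let $m_*$ be the fixed point of its recursion when one child has mean $0$ and the other $d-1$ children have mean $m_*$. It is unique by contraction, and $m_*=\beta\tau/2+o(1)$. The fixed point equation is $F_0(m_*)+\tau F_1(m_*)=0$, where
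\[
F_0(m)=\sum_{t\in\mathcal T}(t-m)(1+tm/Q)^{d-1},\qquad F_1(m)=\frac12\sum_{t\in\mathcal T}t(t-m)(1+tm/Q)^{d-1}.
\]
For large $Q$, the function $F_1$ lies between two positive constants on $[-1,1]$. We abbreviate $w(m)=w(m_*,m)$.

The expression $F_1(m_0)^k\big(\Psi(m,-F_0(m_0)/F_1(m_0))-B(m)\big)$ is a polynomial of degree at most $kd$ in each variable. It therefore equals $\psi(w(m_0,m))$ for a rational linear functional $\psi$ that does not depend on $\tau$. The conclusions of Lemma~\ref{lem:program} survive multiplying $\Psi,B,\varphi$ by a common positive number. So, after scaling $\psi$ by a small positive rational, we may assume that
\[
\psi(w(m))=\Psi(m)-B(m),\qquad\|\psi\|\le1,
\]
and that $\Psi,B,\varphi$ are bounded by $1$ and $1$-Lipschitz on $[-1,1]^n$.

\emph{Step 3: the spins.} The \emph{ordinary} spins are the vectors $\xi\otimes\bigotimes_j(1,t_j)$, with $\xi$ a base spin. They have weights $\pi_0(\xi)\nu(\mathbf t)$. The \emph{keys} are the vectors $e_\key\otimes w(0,\kappa)$ with $\kappa\in\mathcal K$. Each has a small rational weight $\omega>0$.

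The vector $e_\key$ lies on the line through the $d+2$ inert base spins, and $\mathcal T$ has $d+2$ points. By Lagrange interpolation, the $(d+1)$-st tensor power of each key is a rational linear combination of the $(d+1)$-st tensor powers of the inert ordinary spins. We subtract $\omega$ times these coefficients from the weights of the inert ordinary spins. For small $\omega$ all weights stay positive, for every $\tau$.

After this correction, $\sum_\xi\pi(\xi)\xi^{\otimes(d+1)}$ is the same as if there were no keys and no correction. Contracting with $z$ shows the same for lower tensor powers. Hence, \emph{at a vertex with at most $d$ children, we may evaluate~\eqref{eq:vector} by summing over the ordinary spins only, with their original weights.} We always do so. In particular, the message of such a free vertex lies in the convex hull $\mathcal X$ of the ordinary spins.

\emph{Step 4: the coupling.} Let $\gamma=Q^{-3}$. The form on $V$ is the tensor product form plus
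\[
\gamma\big(f_1(x)f_2(\tilde x)+f_2(x)f_1(\tilde x)\big),
\]
where
\[
f_1=Q\Big(z-\frac{u'}{Q^3}-\frac{1-1/(2Q^4)}{u_*}\,u\Big)\otimes z,\qquad f_2=u\otimes\psi .
\]
Both $f_1$ and $f_2$ vanish on the keys and on $e_a\otimes V_1$. The functional $f_1$ also vanishes on $y\otimes V_1$. It equals $-1+o(1)$ on active spins and $Q(1+o(1))$ on inert spins. The added term is therefore $O(Q^{-2})$ on pairs of spins. Since $\theta_Q\to\theta\le1/2$, all interactions are positive for large $Q$. They are rational and do not depend on $\tau$.

\paragraph{Coordinates.}
The \emph{flip} $a\mapsto-a$ of $V_0$ is a symmetry of the system, and it fixes the keys. For $x\in V$ with $z(x)=1$, let $a=(a\otimes z)(x)$, and let $m\in\R^n$ list the means of the first copies of registers $1,\dots,n$. Write
\[
x=(y+ae_a)\otimes w(m)+r^++r^-,
\]
where $r^+$ is fixed by the flip and $r^-$ is negated by it. In place of $a\in[-1,1]$ we use
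\[
b=\frac14\int_0^a\frac{dt}{1-t^2/2},\qquad\text{so that}\quad |b|\le|a|/2\quad\text{and}\quad|b|<1/3 .
\]
Then $\chi=(b,m,r^+,r^-)$ is a smooth system of coordinates.

A \emph{pair at scale $M\in[0,1]$} is a couple $(\chi,\dot\chi)$ such that $\chi+M\dot\chi$ and $\chi-M\dot\chi$ are the coordinates of points of $\mathcal X$. For $M>0$ it represents these two messages. For $M=0$ it represents one message and a tangent vector. Suppose that the free children of $v$ carry pairs at scale $M$ and that its other children are pinned. Then BP, or its derivative when $M=0$, gives $v$ a pair at scale $M$. The \emph{deviation} of a pair is
\[
E=\|r^+\|+\|\dot r^-\|+\|r^-\|^2+\|\dot m\|^2+\|\dot r^+\|^2 .
\]
A vertex is \emph{standard} if it has one child pinned to a key and $d-1$ free children. Our second lemma describes one step of BP.

\begin{lemma}\label{lem:step}
There is a constant $C_0\geq1$, depending only on $d,n,k$, such that the following holds for every fixed $R$. Let $v$ be a free vertex with at most $d$ children. Suppose that its free children, indexed by $i$, carry pairs at scale $M$ with $\|\dot\chi_i\|\le R$ and $|\dot b_i|\le2$.
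\begin{enumerate}
\item[\textup{(a)}] If no child is pinned to a key, then $\dot\chi_v=o(1)$.
\item[\textup{(b)}] If some child is pinned to a key, then $E_v=o(1)$ and $\dot b_v=\sum_ig_i\dot b_i+o(1)$. The numbers $g_i$ are bounded below by a positive constant and satisfy
\[
g_i\le\theta\big(1-b_i^2-M^2\dot b_i^2/3\big).
\]
\item[\textup{(c)}] Suppose that $v$ is standard, with key $\kappa$. Put
\[
\Xi=M^2+\sum_i(b_i^2+E_i),\qquad\Gamma=\gamma\sum_i(\Psi+B)(m_i).
\]
Then, with the same $g_i$,
\begin{gather}
\dot b_v=\sum_i\Big(g_i-\theta\gamma\sum_{j\ne i}(\Psi-B)(m_j)\Big)\dot b_i+o(\Xi+\Gamma),\label{eq:gain}\\
E_v+\|m_v-\Phi(\kappa,m_1,\dots,m_{d-1})\|\le C_0\Gamma+o(\Xi).\label{eq:deviation}
\end{gather}
Moreover, $g_i=\theta$ if $M=0$ and all $b_j=0$.
\end{enumerate}
\end{lemma}

The errors in part (c) are proportional to $\Xi$ and $\Gamma$. This is essential, because the penalty or bonus that decides the outcome can be arbitrarily small. Our third lemma adds up these estimates over the tree.

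\begin{lemma}\label{lem:global}
For all large $Q$ the following hold.
\begin{enumerate}
\item[\textup{(a)}] If $\tau\notin U'$, then $J_h$ is bounded and $\zeta_S(\ell)=O(\ell^{-1/2})$.
\item[\textup{(b)}] If $\tau\in U$, then exponential $\SSM$ holds.
\item[\textup{(c)}] If $\tau\notin U$, then $J_h$ is bounded away from zero.
\item[\textup{(d)}] If $\tau\in U'$, then $\rho>1$.
\end{enumerate}
\end{lemma}

\section{The exact rate of decay: proof of Theorem~\ref{thm:jacobian}}

The lower bounds below adapt the classical argument that linear instability implies nonlinear instability; see, for example, \cite[Chapter~5]{Henry}.

\begin{proof}[Proof of Theorem~\ref{thm:jacobian}]
For $h\ge1$, let $D_h$ be the largest diameter of the image of the map defined by a frame of height $h$. Marginals of free vertices are bounded away from zero, so distances between them are comparable to distances between their logarithms. We claim that
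\begin{equation}\label{eq:compare}
cD_h\le\zeta_S(h),\qquad\zeta_S(h+1)\le CD_h,\qquad D_{h+1}\le J_hD_1 .
\end{equation}
For the first inequality, note that the root marginal of a frame is a convex combination of the marginals obtained by pinning its open vertices. For the second, delete everything below the pinned vertices and below depth $h+1$. Each free neighbor of the root is then the root of a frame of height $h$, where disagreeing vertices count as open and their point masses are limits of positive inputs. The last step of~\eqref{eq:bp} is Lipschitz. The third inequality is the mean value theorem. It follows that $\limsup_\ell\zeta_S(\ell)^{1/\ell}\le\min\{\rho,1\}$, and we may assume $\rho>0$.

Choose a frame of height $h$, an input, and a direction of norm $1$ in which the derivative has norm at least $J_h/2$. Move the input by $t>0$ in this direction. At $j$ levels above the open vertices, the log-marginals change by at most $tJ_j$. In logarithmic coordinates, one step of~\eqref{eq:bp} has bounded second derivatives. Linearizing the next step therefore makes an error of at most $Ct^2J_j^2$. The linearizations of the remaining steps multiply this error by at most $J_{h-1-j}$. Hence
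\[
D_h\ge\frac{tJ_h}2-Ct^2\Sigma_h,\qquad\text{where}\quad\Sigma_h=\sum_{j=0}^{h-1}J_j^2J_{h-1-j}.
\]
Optimizing over $t$ gives
\begin{equation}\label{eq:lower}
D_h\ge\frac{J_h^2}{16C\,\Sigma_h}.
\end{equation}
Part (c) follows at once from~\eqref{eq:compare} and~\eqref{eq:lower}.

For any $\rho_1>\rho$ we have $\rho^j\le J_j=O(\rho_1^j)$. Thus $\Sigma_h=O\big(h\rho_1^h\max\{1,\rho_1\}^h\big)$. Letting $\rho_1\downarrow\rho$ in~\eqref{eq:lower} gives $\liminf_hD_h^{1/h}\ge\min\{\rho,1\}$. This proves (a).

For (b), choose $1<\rho_0<\rho<\rho_1<\rho_0^2$. Since $J_h/\rho_0^h\to\infty$, there are infinitely many $h$ such that $J_j\le J_h\rho_0^{j-h}$ for all $j\le h$. For these $h$,
\[
\Sigma_h=O\Big(J_h^2\sum_{i\ge0}(\rho_1/\rho_0^2)^i\Big)=O(J_h^2).
\]
So $\zeta_S(h)$ is bounded away from zero along this sequence. Since $\zeta_S$ is nonincreasing, (b) follows.
\end{proof}

\section{Computing with agreements: proof of Lemma~\ref{lem:program}}

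\begin{proof}[Proof of Lemma~\ref{lem:program}]
We first describe two machines by polynomial equations, and then run them in the registers.

\emph{A machine for $U$.} We use a nondeterministic counter machine~\cite{Minsky}, encoded in real numbers in the usual way (compare~\cite{KCG}). A configuration $X$ has the following coordinates:
\begin{itemize}
\item a control state, coded by a rational in $[0,1]$, with $0$ for the initial state;
\item finitely many counters, where the value $j$ is coded by $1-2^{-j}$;
\item an accumulator $\alpha$ and a slack coordinate.
\end{itemize}
An instruction leads from one given control state to another and performs one operation. It may increment a counter, by $t\mapsto(1+t)/2$. It may check that a counter is zero. It may check that $2t-1\ge0$ and decrement, by $t\mapsto2t-1$. It may replace $\alpha$ by $0$, $\alpha/2$ or $(1+\alpha)/2$. Finally, it may check that $\alpha-\tau\ge0$, or that $\tau-\alpha\ge0$. We express each inequality by equating its left side to the square of the new slack coordinate. Every instruction is then a system of rational polynomial equations in $(X,X',\tau)$.

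Write $U$ as the union of a computably enumerable list of intervals $(t_0,t_1)$ with dyadic endpoints in $(0,1)$. Since counter machines are universal, there is one that runs this enumeration forever. Each time an interval appears, the machine either loads $t_0$ into $\alpha$ and checks $\tau\le\alpha$, or loads $t_1$ and checks $\tau\ge\alpha$. An infinite sequence of real configurations, starting at $X=0$ and following the instructions, exists if and only if $\tau\notin U$. When it exists, it can be taken with all coordinates in $[0,1]$.

\emph{A machine for $U'$.} Write $U'$ as the union of the intervals $(j_1/j_3,j_2/j_3)$ over a computably enumerable set of triples of nonnegative integers with $j_1<j_2\le j_3$. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Matiyasevich}, this set is the projection of the set of nonnegative integer zeros of an integer polynomial $D(\mathbf j)$. Put
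\[
P(\mathbf j,\tau)=(\tau j_3-j_1)(j_2-\tau j_3)-(j_2-j_1)^2D(\mathbf j)^2 .
\]
The first term is at most $(j_2-j_1)^2/4$. Hence $\tau\in U'$ if and only if $P(\mathbf j,\tau)>0$ for some nonnegative integer vector $\mathbf j$.

Consider the vector of all monomials in $\mathbf j$ of degree at most $\deg P$, and let $Y_0$ be its value at $\mathbf j=0$. Increasing $j_i$ by one acts linearly on this vector. Let $T_i$ be a positive rational multiple of that linear map, with $\|T_i\|\le1/8$. The polynomial $P$ is a linear function of the vector of monomials. Let $\ell_\tau$ be a fixed positive rational multiple of that linear function, with $\|\ell_\tau\|\le1$ for all $\tau$. Let $\mathcal Y$ be the smallest closed set that contains $0$ and $Y_0$ and is mapped into itself by every $T_i$. Then
\begin{equation}\label{eq:orbit}
\tau\notin U'\quad\Longleftrightarrow\quad\ell_\tau\le0\text{ on }\mathcal Y .
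\end{equation}

A \emph{state} is a triple $Z=(X,Y,s)$ with $s\in\R$. A \emph{move} from $Z$ to $Z'$ applies an instruction to $X$, takes $Y'=Y_0$ or $Y'=T_iY$ for some $i$, and requires
\begin{equation}\label{eq:s}
s'\big(s'^2-\ell_\tau(Y)\big)=0 .
\end{equation}

\emph{Registers and penalty.} Let $\eta=\beta/(4Q)$. There are four \emph{types} $\mathsf M_0,\mathsf M_1,\mathsf G_0,\mathsf G_1$, and we call the subscript the \emph{parity}. Vertices of type $\mathsf M$ make moves. Vertices of type $\mathsf G$ absorb unwanted data and restart the machines.

We use one \emph{type register} for each type, and two \emph{banks}, numbered $0$ and $1$. Each bank has one register for every coordinate of a state. A vector $m$ has a given type if that type's register equals $\eta$ and the other three type registers equal $0$. For parity $p$, the \emph{input} of $m$ is bank $1-p$ divided by $\eta$, and its \emph{output} is bank $p$ divided by $\beta\eta/Q$. We allow the following \emph{cases}:
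\begin{itemize}
\item $m$ has type $\mathsf G_p$ and output $0$;
\item $m$ has type $\mathsf M_p$, and its output is obtained from its input by a move, with a specified instruction and a specified choice of $Y'$.
\end{itemize}
Each case is a finite list of polynomial equations in $(m,\tau)$. Let $\Psi$ be the product, over all cases, of the sum of the squares of these polynomials. Let $N$ be twice the number of cases. Then, at any point $m$, the equations of some case hold up to an error of $\Psi(m)^{1/N}$.

Let $t_p$ be the register of type $\mathsf M_p$ divided by $\eta$. Let $s_p$ be the $s$-coordinate of the output and $Y_p^{\rm in}$ the $Y$-coordinate of the input, both read with parity $p$. Put
\[
B_0(m)=\sum_{p=0,1}t_p^N\,s_p^{3N},\qquad\varphi_0(m)=\sum_{p=0,1}t_p^N\,\dist(Y_p^{\rm in},\mathcal Y)^N .
\]
The bonus $B$ will be a positive rational multiple of $B_0$. Neither the number of registers nor the degrees of $\Psi$ and $B_0$ depend on $Q$.

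\emph{Keys.} The intended children of a vertex of parity $p$ are one vertex of type $\mathsf M_{1-p}$ and $d-2\ge1$ vertices of type $\mathsf G_p$. For each type, of parity $p$ say, we put into $\mathcal K$ all vectors $\kappa$ of the following form. Bank $p$ is zero. Bank $1-p$ has arbitrary entries in $Q^{-2}\mathbb Z\cap[-1,1]$. The type registers have the unique values for which $\Phi$, applied to $\kappa$ and children of the intended types, returns the given type. These values lie in $[-1,1]$ by our estimate on the derivatives of $\Phi$. They are rational because $\Phi$ is a fractional linear function of each argument.

Suppose that a vertex and all its children have types, and that the vertex uses one of these keys. Each of its type registers is a strictly increasing function of the number of children of that type. This function varies by $O(\eta/Q)<\eta$. Since the register must equal $0$ or $\eta$, the vertex has the type of its key and its children have the intended types. In bank $p$, the key and all the $\mathsf G$-children are zero. As $\Phi(m,0,\dots,0)=\beta m/Q$, we conclude that
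\begin{equation}\label{eq:pass}
\text{the output of a vertex equals the input of its $\mathsf M$-child.}
\end{equation}

\emph{Parts (a) and (b).} Every run contains a $\mathsf G$-vertex. Following $\mathsf M$-children from it, and using~\eqref{eq:pass}, gives an infinite sequence of moves from the state $0$. So a run can exist only if $\tau\notin U$.

Conversely, let $0=Z_0,Z_1,\dots$ be a sequence of moves with all coordinates in $[-1,1]$. We build a run from the top down, keeping every bank entry in $[-\eta,\eta]$. The root has type $\mathsf G_0$ and both its banks are zero. Suppose that $v$ has parity $p$ and output $Z_j$. Give its $\mathsf M$-child input $Z_j$ and output $Z_{j+1}$, and give its $\mathsf G$-children output $Z_0=0$. The recursion then holds in bank $p$ and in the type registers.

It remains to satisfy the recursion in each register of bank $1-p$. First set this register to zero in all the $\mathsf G$-children. Some real key entry, of absolute value at most $1/4+o(1)$, then produces the required value at $v$. Round that entry to a multiple of $Q^{-2}$. The rounding error can be cancelled by changing the register of one $\mathsf G$-child by $O(Q^{-2})<\eta$. This completes the run.

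If $\tau\notin U$, we can choose the moves with $s=0$ throughout, and then $B_0$ vanishes on the run. This proves (a). If $\tau\in U'$, then $\tau\notin U$, and by~\eqref{eq:orbit} we can choose the moves so that some $Z_j$ has $s\ne0$. Every vertex has a $\mathsf G$-child, and the same sequence of moves starts below it. This proves (b).

\emph{Part (c).} Let $\tau\notin U'$. In the rest of this proof, constants may depend on $Q$ but not on $\tau$. We claim that for some integer $C$,
\begin{gather}
B_0(m)\le C\big(\varphi_0(m)+\Psi(m)\big),\label{eq:c1}\\
\sum_i\varphi_0(m_i)\le\frac12\varphi_0(m)+C\Big(\Psi(m)+\sum_i\Psi(m_i)\Big),\label{eq:c2}
\end{gather}
where $m\in[-1,1]^n$ is arbitrary in~\eqref{eq:c1}, and $m=\Phi(\kappa,m_1,\dots,m_{d-1})$ in~\eqref{eq:c2}.

Let $\delta$ be the largest value of $\Psi^{1/N}$ at the points involved. All the functions are bounded, so we may assume that $\delta$ is smaller than any convenient constant. Each point then satisfies some case up to error $\delta$, and so has a well-defined approximate type. If this type is $\mathsf M_p$, then $t_p^N\in[1/2,2]$. Otherwise $t_p^N=O(\delta^N)$.

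At a point of approximate type $\mathsf M_p$, equations~\eqref{eq:s} and~\eqref{eq:orbit} give
\[
|s_p|^3\le\delta+|s_p|\max\{\ell_\tau(Y_p^{\rm in}),0\}=O\big(\delta+\dist(Y_p^{\rm in},\mathcal Y)\big).
\]
This proves~\eqref{eq:c1}.

For~\eqref{eq:c2}, note that there are finitely many combinations of a key with types for a vertex and its children. Each unintended combination violates the recursion by a fixed amount. So for small $\delta$ the approximate types are the intended ones, and~\eqref{eq:pass} holds up to $O(\delta)$. Recall that $\mathcal Y$ contains $0$ and $Y_0$, that $T_i\mathcal Y\subseteq\mathcal Y$, and that $\|T_i\|\le1/8$. Hence the $Y$-input of the $\mathsf M$-child is within distance
\[
\tfrac18\dist(Y^{\rm in},\mathcal Y)+O(\delta)
\]
of $\mathcal Y$. Here $Y^{\rm in}$ is the $Y$-input of $m$, and the first term is absent if $m$ has approximate type $\mathsf G_p$. Therefore $\sum_i\varphi_0(m_i)\le2\cdot4^{-N}\varphi_0(m)+O(\delta^N)$, which gives~\eqref{eq:c2}.

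Put $\varphi_1=\varphi_0+2C\Psi$. By~\eqref{eq:c1} and then~\eqref{eq:c2},
\[
\sum_i\big(\varphi_1+B_0/C\big)(m_i)\le\sum_i\big(2\varphi_0+(2C+1)\Psi\big)(m_i)\le\varphi_1(m)+(4C+1)\sum_i\Psi(m_i).
\]
Dividing by $C'=8(4C+1)$ gives~\eqref{eq:credit}, with $\varphi=\varphi_1/C'$ and $B=B_0/(2CC')$.
\end{proof}

\section{One step of the recursion: proof of Lemma~\ref{lem:step}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{The limit map.} Let $G$ be the map~\eqref{eq:vector}, viewed as a function of the free children and written in the coordinates $\chi$. Suppose that $j$ children are pinned to keys. After multiplying by their pairings with these keys, the active spins have total weight of order $Q^{2j-2}$, and the inert spins have total weight of order $Q^{-1}$. The pairing of any other child with an inert spin tends to $1$. Its pairing with an active spin of sign $\pm$ tends to $1\pm\theta a_i\ge1/2$.

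So $G-G^\infty$ and its derivatives of any fixed order are $o(1)$ on bounded sets with $|a_i|\le1$, where $G^\infty$ is the following map. If $j=0$, then $G^\infty$ is constant. If $j\ge1$, then $G^\infty$ returns $m=0$, $r^\pm=0$ and
\[
a_v=\tanh\sum_i\artanh(\theta a_i),
\]
with the sum over all children that are not keys. In that case, using $\theta\le1/2$,
\begin{equation}\label{eq:ising}
\frac{\partial b_v}{\partial b_i}=\theta\cdot\frac{1-a_v^2}{1-a_v^2/2}\cdot\frac{1-a_i^2/2}{1-\theta^2a_i^2}\le\theta\Big(1-\frac{a_i^2}4\Big)\le\theta(1-b_i^2).
\end{equation}
This derivative is also bounded below by a positive constant, because $|a_v|$ is bounded away from $1$.

Let $(\chi,\dot\chi)$ list the pairs at the free children. The pair at $v$ is
\begin{equation}\label{eq:pairmap}
\chi_v=\frac{G(\chi+M\dot\chi)+G(\chi-M\dot\chi)}2,\qquad
\dot\chi_v=\frac12\int_{-1}^1DG(\chi+tM\dot\chi)\,\dot\chi\;dt .
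\end{equation}
Let $g_i$ be the average of the derivative~\eqref{eq:ising} over the segment $\chi+tM\dot\chi$, $t\in[-1,1]$. The average of $(b_i+tM\dot b_i)^2$ is $b_i^2+M^2\dot b_i^2/3$. Parts (a) and (b) follow, and so does the last sentence of (c).

\emph{Reduction to ideal inputs.} Now let $v$ be standard. Let $\mathcal E$ be the difference between~\eqref{eq:pairmap} and the same expression for $G^\infty$, except that we take the $m$-component of $\mathcal E$ to be $m_v-\Phi(\kappa,m_1,\dots,m_{d-1})$. As a function of $(M,\chi,\dot\chi)$, the error $\mathcal E$ and its first two derivatives are $o(1)$. It is an even function of $M$.

The map~\eqref{eq:pairmap} commutes with the operation that flips both messages of each pair and then exchanges them. This operation
\[
\text{fixes}\quad m,\ \dot b,\ r^+,\ \dot r^-\qquad\text{and negates}\quad b,\ r^-,\ \dot m,\ \dot r^+ .
\]
Call the first group of variables even and the second group odd. The odd components of $\mathcal E$ vanish when the odd inputs vanish, so they are $o(\sqrt\Xi)$. Since the limit map has $r^-_v=0$, $\dot m_v=0$ and $\dot r^+_v=0$, the three squared terms in $E_v$ are $o(\Xi)$.

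For an even component of $\mathcal E$, make three changes in turn.
\begin{itemize}
\item Set all $r_i^+$ and $\dot r_i^-$ to zero. The component changes by $o(\sum_iE_i)$.
\item Set the odd inputs to zero. The component is an even function of them, so it changes by $o(1)$ times their squared norm.
\item Set $M=0$. The component changes by $o(M^2)$.
\end{itemize}
The total change is $o(\Xi)$. It therefore suffices to prove~\eqref{eq:gain} and~\eqref{eq:deviation} when $M=0$ and the children have messages and tangent vectors
\[
x_i=y\otimes w(m_i),\qquad\dot x_i=\dot a_i\,e_a\otimes w(m_i),\qquad\text{where }\dot a_i=4\dot b_i .
\]

\emph{Ideal inputs.} Let $\bar m=\Phi(\kappa,m_1,\dots,m_{d-1})$. Without the coupling of Step~4, the system is a tensor product. The normalized coefficients in~\eqref{eq:vector} are then $p_0(\xi)\bar\nu(\mathbf t)$, where $\bar\nu$ is a product distribution with mean vector $w(\bar m)$. By~\eqref{eq:critical},
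\begin{equation}\label{eq:exact}
x_v=y\otimes w(\bar m),\qquad\dot x_v=\theta\sum_i\dot a_i\;e_a\otimes w(\bar m).
\end{equation}

The coupling does not change pairings with the key or with $\dot x_i$. Put $\delta_i=\gamma(\Psi-B)(m_i)$, so that $\sum_i|\delta_i|\le\Gamma=O(Q^{-3})$. We have $f_1(x_i)=0$ and $\gamma f_2(x_i)=u_*\delta_i$. The coupling therefore adds $u_*\delta_if_1(\xi)$ to the pairing of $x_i$ with an ordinary spin $\xi$. That pairing was $1+o(1)$. So it is multiplied by
\[
1-(1+o(1))\delta_i\quad\text{if $\xi$ is active},\qquad1+(1+o(1))Q\delta_i\quad\text{if $\xi$ is inert}.
\]
The inert spins have total mass $1/Q$. Hence the coefficients change by $O(\Gamma)$ in total, while their sum changes only by $o(\Gamma)$.

By the flip symmetry, the normalizing sum has derivative zero in the direction $\dot x_i$. The contribution of $\dot x_i$ to $\dot x_v$ comes from the active spins only. Each of its terms is multiplied by $1-\sum_{j\ne i}\delta_j+o(\Gamma)$. This gives~\eqref{eq:gain}. Finally, $x_v$ and $\dot x_v$ differ from~\eqref{eq:exact} by $O(\Gamma)$, with a constant that depends only on $d,n,k$. The same bound then holds for $r_v^+$, $\dot r_v^-$ and $m_v-\bar m$, which gives~\eqref{eq:deviation}.
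\end{proof}

\section{Summing over the tree: proof of Lemma~\ref{lem:global}}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
The coordinates of the points of $\mathcal X$ are bounded independently of $Q$. So we can fix a constant $0<\sigma\le1/(8dC_0)$, independent of $Q$, such that $\sigma E\le1/2$ for every pair at scale $1$.

\emph{A potential.} Suppose that $\tau\notin U'$, and take $\varphi$ from Lemma~\ref{lem:program}(c). For a pair at any scale, define
\[
L=|\dot b|+\sigma E-\gamma\varphi(m).
\]
Every pair at scale $1$ has $L\le1$. If $L\le1$, then $|\dot b|\le2$ and $E\le2/\sigma$, so Lemma~\ref{lem:step} applies with a fixed $R$.

We claim that there is $c>0$ with the following property. If the free children of $v$ carry pairs at scale $M$ with $L_i\le1$, then
\begin{equation}\label{eq:potential}
L_v\le
\begin{cases}
1-c\big(\Xi+\Gamma+\sum_i(1-L_i)\big)&\text{if $v$ is standard},\\
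1-c&\text{otherwise}.
\end{cases}
\end{equation}
If $v$ has no key child, then $L_v\le1/2+o(1)$ by Lemma~\ref{lem:step}(a). If it has a key child but is not standard, then it has at most $d-2$ free children, and $L_v\le(d-2)\theta+o(1)$ by Lemma~\ref{lem:step}(b).

Now let $v$ be standard. Put
\[
q_i=1-L_i+\sigma E_i\ge0,\qquad W_i=b_i^2+\frac{M^2\dot b_i^2}3+\gamma\sum_{j\ne i}(\Psi-B)(m_j).
\]
Then $|\dot b_i|=1-q_i+\gamma\varphi(m_i)$. Since $|b_i|+M|\dot b_i|<1/3$, we have $|W_i|\le1/4$. The coefficients in~\eqref{eq:gain} are positive, so
\[
|\dot b_v|\le\theta\sum_i(1-W_i)|\dot b_i|+o(\Xi+\Gamma)
\le\theta\sum_i\Big(1-W_i-\frac34q_i+\frac54\gamma\varphi(m_i)\Big)+o(\Xi+\Gamma).
\]
We have $\dot b_i^2\ge1-2q_i$, and therefore $M^2\dot b_i^2/3\ge M^2/12-q_i/6$. Also $\theta\le1/2$ and $1/2\le(d-2)\theta\le1$. Hence
\[
|\dot b_v|\le1-\frac{M^2}{12}-\theta\sum_i\Big(b_i^2+\frac{q_i}2\Big)+\gamma\sum_i\Big(\varphi+B-\frac\Psi2\Big)(m_i)+o(\Xi+\Gamma).
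\]
By~\eqref{eq:deviation} and the Lipschitz property of $\varphi$,
\[
\sigma E_v-\gamma\varphi(m_v)\le\frac\Gamma8-\gamma\varphi\big(\Phi(\kappa,m_1,\dots,m_{d-1})\big)+o(\Xi+\Gamma).
\]
Add the last two inequalities and apply~\eqref{eq:credit}. The result is
\[
L_v\le1-\frac{M^2}{12}-\theta\sum_i\Big(b_i^2+\frac{q_i}2\Big)-\frac\Gamma4+o(\Xi+\Gamma).
\]
For large $Q$ this proves~\eqref{eq:potential}.

We also need to change scales. For $0\le\delta\le1$, replace $(M,\dot\chi)$ by $(M/(1+\delta),(1+\delta)\dot\chi)$. When $M>0$ the two messages are unchanged. If $L\le1$, then $L$ increases by at most $8\delta$.

\emph{Part (a).} Take $M=0$, a frame, and a direction of norm $1$ at its open vertices. One level above the open vertices, the messages lie in $\mathcal X$ and their tangent vectors are bounded. After multiplying the direction by a small constant, all pairs on that level have $L\le1$. By~\eqref{eq:potential} the same holds on all higher levels. So the tangent vectors at the children of the root are bounded independently of $h$, and hence so is $J_h$.

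Next take two assignments that disagree only at distance at least $\ell\ge3$ from the root, and delete everything below the pinned vertices. At each free vertex of depth $\ell-1$, the two messages form a pair at scale $1$, which has $L\le1$. Suppose that all pairs on some level have scale $M$ and $L\le1$. By~\eqref{eq:potential}, all pairs on the level above have $L\le1-cM^2$. They can thus be rewritten as pairs at scale $M/(1+cM^2/8)$ with $L\le1$. Iterating, we reach the neighbors of the root with $M=O(\ell^{-1/2})$. Their two messages differ by $O(M)$. The root marginal is a Lipschitz function of these at most $d+1$ messages, so $\zeta_S(\ell)=O(\ell^{-1/2})$.

\emph{Part (b).} Here $\tau\notin U'$, because $U$ and $U'$ are disjoint. Consider frames of height $h$ whose open vertices carry pairs with $L\le1$ at a common scale $M\in[0,1]$. These data form a compact set, so $L$ at the root has a maximum $L^{(h)}\le1$.

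By~\eqref{eq:potential}, a free vertex that is not open and has $L=1$ is standard and has $\Xi=\Gamma=0$, and all its free children have $L=1$. By~\eqref{eq:deviation}, it satisfies the register recursion exactly. So if $L^{(h)}=1$, there is a labelled $(d-1)$-ary tree of height $h$ that satisfies the register recursion and has $\Psi=0$ at every vertex but the root. If this happened for every $h$, compactness would give a run, contrary to Lemma~\ref{lem:program}(a).

Hence $L^{(h)}<1$ for some $h$. In the argument for (a), the scale can now be reduced by a constant factor every $h$ levels. This gives exponential $\SSM$.

\emph{Part (c).} Given a run $(\kappa_v,m_v^0)$, form a frame from its first $h$ levels by attaching to each vertex $v$ of depth less than $h$ a child pinned to the key $e_\key\otimes w(0,\kappa_v)$. At each open vertex $v$, use the distribution $p_0(\xi)\bar\nu(\mathbf t)$ from the proof of Lemma~\ref{lem:step}, whose message is $y\otimes w(m_v^0)$. This distribution gives mass zero to the keys, which is harmless because the Jacobian extends continuously to such inputs. Perturb its logarithm in the direction of the $a$-coordinate of the spin. This direction has oscillation $2$, and it produces the tangent vector $u_*e_a\otimes w(m_v^0)$.

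If $\tau\notin U$, choose a run on which $B$ vanishes. The coupling then has no effect, and~\eqref{eq:exact} holds at every vertex. So $\dot a=u_*$ at the root. Now $\dot a$ is the covariance of the $a$-coordinate with the derivative of the log-marginal, so it is at most the oscillation of that derivative. Hence $J_h\ge u_*/2$.

\emph{Part (d).} Use the same frame and input, for the run of Lemma~\ref{lem:program}(b). We have $M=0$. By symmetry, $b,r^-,\dot m,\dot r^+$ vanish at every free vertex. Put
\[
E'_v=\|r_v^+\|+\frac{\|\dot r_v^-\|}{\dot b_v}+\|m_v-m_v^0\|,\qquad\Xi'_v=\sum_iE'_i,\qquad B_v=\sum_iB(m_i^0).
\]
At the open vertices, $\dot b=u_*/4$ and $E'=0$. Assume inductively that the free children of $v$ have $\dot b_i>0$ and $E_i'\le1$. Since $\Psi$ and $B$ are $1$-Lipschitz, we have $\Psi(m_i)\le E_i'$ and $|B(m_i)-B(m_i^0)|\le E_i'$.

The tangent vector at $v$ is linear in those of the children. So we may apply Lemma~\ref{lem:step}(c) to the tangent vector of one child at a time, normalized to have $\dot b_i=1$, and add the results. Using $\gamma=o(1)$ and the fact that $\Phi$ is $o(1)$-Lipschitz, we obtain
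\[
\dot b_v=\theta\sum_i\dot b_i\Big(1+\gamma\sum_{j\ne i}B(m_j^0)+o(\Xi'_v+\gamma B_v)\Big),\qquad
E'_v\le2dC_0\,\gamma B_v+o(\Xi'_v).
\]
In particular $\dot b_v>0$ and $E_v'\le1$, so the induction continues.

Let $L'_v=\log\dot b_v-\sigma E'_v$. The logarithm is concave, $(d-2)\theta\ge1/2$, and $2dC_0\sigma\le1/4$. Therefore
\[
L'_v\ge\theta\sum_iL'_i+\theta\sigma\,\Xi'_v+\frac{\gamma B_v}4-o(\Xi'_v+\gamma B_v)\ge\theta\sum_iL'_i+\frac{\gamma B_v}8 .
\]
Summing over the frame, the value of $L'$ at the root is at least
\[
\log\frac{u_*}4+\frac\gamma8\sum_{v}\theta^{\,\mathrm{depth}(v)}B_v,
\]
where $v$ ranges over the free vertices of depth less than $h$. The weights $\theta^{\,\mathrm{depth}(v)}$ sum to $1$ on each level. By Lemma~\ref{lem:program}(b), every $h_0$ consecutive levels contribute at least $\theta^{h_0}b_0$ to the sum. So $\dot b$ at the root grows exponentially in $h$. As in (c), $J_h$ does too, and hence $\rho>1$.
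\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Theorem~\ref{thm:jacobian}(a), the set in question is $\bigcup_h\{\lambda:J_h(\lambda)<1\}$. In a frame, perturb $\log p_u$ in the direction $\phi_u$ at each open vertex $u$. Up to an additive constant, the derivative of the root's log-marginal at the spin $s$ is
\[
\sum_u\mathbb E\big[\phi_u(\sigma_u)\mid\sigma_{\rm root}=s\big].
\]
This is a rational function of $\lambda$, the $p_u$ and the $\phi_u$, with integer coefficients. Its denominator is positive even when the $p_u$ lie on the boundary of the simplex.

There are finitely many frames of each height, so $J_h$ is a continuous function of $\lambda$. Moreover, for rationals $0<\lambda_0<\lambda_1$, the statement that $J_h<1$ on $[\lambda_0,\lambda_1]$ is a first-order sentence about the real numbers. By Tarski's theorem~\cite{Tarski} such sentences are decidable. Listing the intervals $(\lambda_0,\lambda_1)$ for which the statement holds for some $h$ proves (a).

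(b) Take the system of Section~\ref{sec:lemmas}, with $Q$ large. At a vertex with no pinned children, the limit map $G^\infty$ is constant. So~\eqref{eq:vector} is $o(1)$-Lipschitz as a function of the children's messages in the convex set $\mathcal X$. If no vertex at distance less than $\ell$ from the root is pinned, this applies at all depths from $1$ to $\ell-2$. Taking $Q$ large in terms of $\varepsilon$ gives property~1.

Property~2 is Lemma~\ref{lem:global}(b). Property~3 follows from Lemma~\ref{lem:global}(d) and Theorem~\ref{thm:jacobian}(b). Property~4 follows from parts (a) and (c) of Lemma~\ref{lem:global} and Theorem~\ref{thm:jacobian}(c).

It remains to present the system as a family. The interactions are positive rationals that do not depend on $\lambda$, so we can scale them to integers. The weights depend on $\lambda$ only through the $kd$ factors $1+\tau t/2$, and
\[
(1+\lambda)(1+\tau t/2)=1+\lambda(1+t/2).
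\]
Multiply all weights by $(1+\lambda)^{kd}$. Each original weight of an ordinary spin becomes a polynomial in $\lambda$ of degree $kd$ whose coefficients are all positive rationals. For small $\omega$ this is still true after the correction in Step~3, and it is true for the keys as well.

Clear denominators. Then replace a spin of weight $\sum_jc_j\lambda^j$ by $c_j$ copies of weight $\lambda^j$, for each $j$. For fixed $\lambda$, this splits the probability of a spin among its copies in fixed proportions. It therefore changes $\zeta_W$ and $\zeta_S$ only by constant factors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $H$ be a computably enumerable, undecidable set of positive integers. The set $O=\bigcup_{j\in H}(j-\frac12,j+\frac12)$ is effectively open. Apply Theorem~\ref{thm:main}(b) with $\varepsilon=1/2$. If $(U,U')=(O,\emptyset)$, then exponential $\SSM$ holds at an integer $\lambda$ exactly when $\lambda\in H$. If $(U,U')=(\emptyset,O)$, then $\SSM$ holds at an integer $\lambda$ exactly when $\lambda\notin H$. This proves the first statement.

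The second follows from the two parts of Theorem~\ref{thm:main}, because $(0,\lambda_c)$ is effectively open if and only if $\lambda_c$ is the limit of a computable increasing sequence of rationals. An uncomputable example is $\lambda_c=\sum_{j\in H}4^{-j}$.
\end{proof}

\end{document}
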